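# The Smoothness Threshold for L¹-Optimal Bandwidth Selection in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bandwidth of a Nadaraya–Watson estimate with a symmetric unimodal kernel is chosen from the data, within $[n^{-1}\log^2n,\,1/\log n]$, under integrated absolute error. With a third moment condition, and with design density and error variance bounded away from zero, a rule is constructed that satisfies an oracle inequality with leading constant one. If the design density is $C^2$ and the leading bias term does not vanish, the rule is asymptotically optimal whenever the second $L^1$ modulus of smoothness of the regression function is $O(t^2\log^2(1/t))$. No rule achieves this on a larger class of the same type, even for normal errors and uniform design. In that model the minimax excess risk at smoothness $0<s\le2$ has order $(n\log n)^{-s/(2s+1)}$.

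## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$. Write $f$ for the density of $X$, $r(x)=E(Y\mid X=x)$ and $v(x)=\operatorname{Var}(Y\mid X=x)$. With $K_h=h^{-1}K(\cdot/h)$ and $0/0=0$, the Nadaraya–Watson estimate is

$$r_n(x;h)=\sum_i w_i(x)Y_i,\qquad w_i(x)=K_h(x-X_i)\Big/\sum_jK_h(x-X_j).$$

On $I=[0,1]$ its loss, risk and optimal risk are

$$IAE(h)=\int_I|r_n(x;h)-r(x)|\,dx,\qquad R_n(h)=E\,IAE(h),\qquad \rho_n=\inf_{h\in\mathcal H_n}R_n(h),$$

where $\mathcal H_n=[\underline h,1/\log n]$ and $\underline h=n^{-1}\log^2n$. A *selector* $\tilde h$ is a statistic with values in $\mathcal H_n$. It is *asymptotically optimal* if $\limsup E\,IAE(\tilde h)/\rho_n\le1$.

For squared error, Härdle and Marron (1985) showed that cross-validation is optimal with no more smoothness than Hölder continuity. For absolute error, Jhun (1988) took $r$ and $f$ in $C^2$ and proved that $\lim n^{2/5}R_n(cn^{-1/5})$ has a unique minimizer. It depends on the unknown distribution, and a plug-in version was suggested without proof. Wand (1990) also gave exact $L^1$ rates for kernel regression. For smooth densities, Hall and Wand (1988) and Devroye (1989) obtained optimal or nearly optimal $L^1$ selectors. The method of Devroye and Lugosi (1996) needs no smoothness but has leading constant three. It was carried over to regression by Hengartner and Wegkamp (2001) and generalized by Goldenshluger (2009).

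We determine how much smoothness the constant one requires. Let

$$\omega(t)=\sup_{0<u\le t}\int_u^{1-u}|r(x+u)-2r(x)+r(x-u)|\,dx,\qquad 0<t\le 1/2 .$$

Consider the classes $\omega(t)=O(t^2L(t))$, where $L>0$ is nonincreasing and $t^2L(t)$ is nondecreasing. Our main result (Theorems 2 and 4) is that, under assumptions (A.1)–(A.3) below, *a selector that is asymptotically optimal throughout such a class exists if and only if $L(t)=O(\log^2(1/t))$.* Sufficiency comes from an oracle inequality that needs no smoothness (Theorem 1), and whose remainder has the minimax order in a normal model (Theorem 5). Theorem 3 extends Jhun's theorem to functions whose derivative has bounded variation, and shows that our selector finds the minimizer.

The method draws on work on estimating the $L^1$ norm of a signal in Gaussian noise. Fourier approximation of $|y|$, with an exponential correction for the noise, is due to Lepski, Nemirovski and Spokoiny (1999). They and Cai and Low (2011) obtained lower bounds from pairs of priors that the noise makes indistinguishable. Han, Jiao and Mukherjee (2020) showed that $(n\log n)^{-s/(2s+1)}$ is the exact rate for that problem on Nikolskii–Besov balls. We also compare two estimates, as in Devroye (1989), and use a variant of the method of Lepski (1990). Here the risk must be estimated from the same sample as $r_n$, with unknown error laws, and the lower bound must concern the location of the minimum rather than its value.

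## 2. Some Preliminaries

Assumptions:

(A.1) For some $D$, $EY^2\le D$ and $f(x)\{1+E(|Y|^3\mid X=x)\}\le D$ for all $x$, while $f\ge1/D$ and $v\ge1/D$ on $I$.

(A.2) $K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$, with $K_2=\int u^2K(u)\,du<\infty$.

(A.3) $f\in C^2(I)$, and $T=(rf)''-rf''$ is not the zero distribution on $(0,1)$.

Assumptions (A.1) and (A.2) hold throughout, and (A.3) is used only where stated. Unless indicated otherwise, $C$ and $c_0$ are positive constants depending only on $D$ and $K$, and $n$ exceeds such a constant. We write $\|K\|^2=\int K^2$, $\|\cdot\|_1$ for the norm of $L^1(I)$, $Z$ for a standard normal variable, and $E_X$ for expectation given $X_1,\dots,X_n$. By (A.1), $rf$ is bounded, and $r$, $v$ and $E(|Y|^3\mid X=x)$ are bounded on $I$.

For $\delta=2^{-j}$, $j\ge1$, divide $I$ into cells of length $\delta$. Let $\ell_\delta$ be the $L^2$ projection of $r$ on the functions that are linear on each cell. There is a $g$ with $\|r-g\|_1+\delta^2\|g''\|_1\le C\omega(\delta)$ (DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4). The projection is bounded on $L^1$ and $L^\infty$, uniformly in $\delta$. Hence $\|r-\ell_\delta\|_1\le C\omega(\delta)$ and $|\ell_\delta|\le C$.

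Put $\omega_n(\delta)=\omega(\delta)+n^{-4/9}$, and let $P_n$ be the empirical law of the $X_i$. Let $\Omega_n$ be the event that

$$\Big|P_n(J)-\int_Jf\Big|\le C\,\frac{|J|+\underline h}{\sqrt{\log n}}\quad\text{for every interval }J\subset\mathbb R,\tag{2.1}$$

$$\int_I|r-\ell_\delta|\,dP_n\le C\omega_n(\delta)\quad\text{for every dyadic }\delta>\underline h/2.\tag{2.2}$$

For suitable $C$ we have $P(\Omega_n^c)\le n^{-5}$. For (2.1), apply Bernstein's inequality to the intervals whose endpoints are $k/n$-quantiles of $f$, and enclose $J$ between two of them. For (2.2), apply Hoeffding's inequality.

Let $f_n=K_h*P_n$ and $f_h=K_h*f$. The sets $\{K>y\}$ are intervals, so we may integrate (2.1) over $0<y<K(0)$. On $\Omega_n$ this gives, for all $x\in I$ and $h\in\mathcal H_n$,

$$|f_n-f_h|\le\frac C{\sqrt{\log n}},\qquad c_0\le f_h\le D,\qquad 0\le w_i\le\frac C{nh},\qquad\int_Iw_i\le\frac Cn.\tag{2.3}$$

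Let $\mathcal G_n=\{\underline h(1+1/n)^k:k\ge0\}\cap\mathcal H_n$, a grid of at most $n^2$ points. Let $h^\circ$ be the largest grid point not exceeding $h$, and put $Y^*=1+\max|Y_i|$. Monotonicity gives $\int|K(u/h)-K(u/h^\circ)|\,du=h-h^\circ\le h/n$. Therefore, on $\Omega_n$,

$$|IAE(h)-IAE(h^\circ)|\le CY^*/n.\tag{2.4}$$

We always have $IAE(h)\le CY^*$, and $EY^{*2}\le Cn$. So $\Omega_n^c$ contributes $O(n^{-2})$ to any risk, and $|R_n(h)-R_n(h^\circ)|\le Cn^{-1/2}$.

**Proposition 1.** Let $F_1,\dots,F_N$ be functions of independent variables $\zeta_1,\dots,\zeta_n$. Suppose that replacing $\zeta_i$ by $\zeta_i'$ changes each $F_k$ by at most $g(\zeta_i)+g(\zeta_i')$. Then

$$E\max_k|F_k-EF_k|\le C\Big\{\log(2N)\sum_iEg(\zeta_i)^2\Big\}^{1/2}.$$

**Proof.** The Doob martingale differences $d_i\in\mathbb R^N$ satisfy $\|d_i\|_\infty\le g(\zeta_i)+Eg(\zeta_i)$. For $p\ge2$, martingales in $\ell^p$ obey $E\|\sum d_i\|_p^2\le(p-1)\sum E\|d_i\|_p^2$ (Pinelis, 1994). Take $p=2+\log N$, for which $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$. ■

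Let $N_h(x)=n^{-1}\sum_iK_h(x-X_i)\{Y_i-r(x)\}$. Its mean is $B_h=K_h*(rf)-rf_h$, and its variance is denoted by $\sigma_h^2$. Define

$$A_n(h)=\int_I\frac{E|B_h(x)+\sigma_h(x)Z|}{f_h(x)}\,dx .$$

**Proposition 2.** Uniformly on $\mathcal H_n$,

$$A_n(h)\asymp\|B_h\|_1+(nh)^{-1/2},\qquad R_n(h)=\{1+O(\log^{-1/2}n)\}A_n(h).\tag{2.5}$$

There is also a random variable $V_n$, with $EV_n\le C(\log n/n)^{1/2}$, such that

$$|IAE(h)-A_n(h)|\le CA_n(h)\log^{-1/2}n+V_n\quad\text{for all }h\in\mathcal H_n.\tag{2.6}$$

**Proof.** By (A.1), $\sigma_h^2\asymp(nh)^{-1}$ on $I$, which gives the first assertion.

Suppose $\xi_i$ are independent and centered, with total variance $\sigma^2$, and $F$ is 1-Lipschitz. Then $|EF(\sum\xi_i)-EF(\sigma Z)|\le C\sigma^{-2}\sum E|\xi_i|^3$ (Chen, Goldstein and Shao, 2011, Chapter 3). For the centered summands of $N_h(x)$ this bound is at most $C/(nh)$. Thus $S(h)=\int_I|N_h|/f_h$ satisfies $|ES(h)-A_n(h)|\le C/(nh)\le CA_n(h)/\log n$.

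On $\Omega_n$, (2.3) gives $IAE(h)=\int_I|N_h|/f_n=\{1+O(\log^{-1/2}n)\}S(h)$. Since $S(h)\le CY^*$, taking expectations completes (2.5).

Proposition 1 applies to $S(h)$, $h\in\mathcal G_n$, with $g(X_i,Y_i)=C(1+|Y_i|)/n$. Passing from $h$ to $h^\circ$ by (2.4), we obtain (2.6) with

$$V_n=C\Big\{\max_{\mathcal G_n}|S-ES|+Y^*/n+n^{-1/2}+Y^*1_{\Omega_n^c}\Big\}.\qquad■$$

The next result is a saturation argument of the kind used for densities by Devroye and Györfi (1985).

**Proposition 3.** Assume (A.3). For all large $n$, with $c_0$ depending on the distribution,

$$A_n(h)\ge c_0\{h^2+(nh)^{-1/2}\},\qquad h\in\mathcal H_n.\tag{2.7}$$

In particular $\liminf n^{2/5}\rho_n>0$. Moreover, either $\omega(t)=O(t^2)$ or $n^{2/5}\rho_n\to\infty$.

**Proof.** For $\varphi\in C_c^\infty(0,1)$, as $h\to0$,

$$h^{-2}\int\varphi B_h=h^{-2}\int rf\,(K_h*\varphi-\varphi)-h^{-2}\int\varphi r\,(f_h-f)\longrightarrow\tfrac12K_2\langle T,\varphi\rangle .$$

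Here we used Taylor's formula, the boundedness of $f$ and $rf$, and $\int_{|u|>\epsilon/h}K=o(h^2)$. Hence $\liminf h^{-2}\|B_h\|_1>0$, and (2.7) follows from (2.5).

If this lower limit is infinite, (2.5) gives $n^{2/5}\rho_n\to\infty$. If it is finite, $T$ is a finite measure on $(0,1)$. Then so is $(rf)''$, and so is $r''$ because $1/f\in C^2(I)$. In that case $\omega(t)\le t^2|r''|((0,1))$. ■

## 3. Results

For real $y,s$ and $t>0$, define

$$\Psi(y,s,t)=\frac2\pi\int_0^{1/t}\frac{1-e^{-su^2/2}\cos uy}{u^2}\,du .$$

Since $|y|=(2/\pi)\int_0^\infty(1-\cos uy)u^{-2}du$,

$$0\le|y|-\Psi(y,0,t)\le4t/\pi.\tag{3.1}$$

For $s\ge0$, the limit of $\Psi$ as $t\to0$ is $E|y+\sqrt sZ|$, the function in Jhun's limit. The cut-off allows the variance $s$ to be negative, so that noise can be subtracted.

Take $h\in\mathcal G_n$ and a dyadic $\delta\in(\underline h/2,h]$, and put $m=n\delta$. Fit a least squares line to the data in each cell of length $\delta$. For $x$ in the cell $Q$, write the fit as $\tilde r(x)=\sum p_i(x)Y_i$. Here $p_i=0$ for $X_i\notin Q$, and all $p_i$ are set to zero if the fit is not unique. Let $e=(Y_i-\tilde r(X_i))_{X_i\in Q}$ be the residual vector, and let $q_i=2w_ip_i-p_i^2$. For a vector $z=(z_i)_{X_i\in Q}$, set

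$$s(z)=\sum q_iz_i^2,\qquad t(z)^2=\frac{10}{\log m}\Big(\frac1m+\sum|q_i|z_i^2\Big),\qquad\Psi^\pm(y,z)=\Psi(y,s(z),t(z))\pm2t(z).$$

These quantities depend on $x$. The statistic $s(e)$ estimates the conditional variance of $r_n$ minus that of $r_n-\tilde r$. Define

$$U^\pm(h,\delta)=\int_I\Psi^\pm\big(r_n(x;h)-\tilde r(x),\,e\big)\,dx .$$

**The selection rule.** For each $h\in\mathcal G_n$, start from the value $+\infty$ and run through the dyadic $\delta\in(\underline h/2,h]$ in decreasing order. At each step, replace the current value by the nearest point of $[U^-(h,\delta),U^+(h,\delta)]$. Call the final value $\hat M(h)$. The selector $\hat h$ is the smallest minimizer of $\hat M$ on $\mathcal G_n$.

The rule depends only on the data and on $K$. For its analysis, put

$$M(h)=E_XIAE(h),\qquad\lambda(\delta)=\{n\delta\log(n\delta)\}^{-1/2},\qquad\kappa_m=m^{1/20}\sqrt{\log m}.$$

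On $\Omega_n$, each third of a cell contains between $c_0m$ and $Cm$ design points. The Gram matrix of the fit, with the cell rescaled to unit length, therefore has eigenvalues of order $m$. Together with (2.3) and $\delta\le h$, this gives

$$w_i\le C/m,\qquad|p_i|\le C/m,\qquad|q_i|\le C/m^2.\tag{3.2}$$

**Proposition 4.** If $|s|\le t^2(\log m)/10$ and $|s'|\le t'^2(\log m)/10$, then

$$|\Psi(y,s,t)-\Psi(y',s',t')|\le Cm^{1/20}\Big\{|y-y'|+|t-t'|+\frac{|s-s'|}{\max(t,t')}\Big\}.\tag{3.3}$$

Consequently, on $\Omega_n$, with $|\cdot|_2$ the Euclidean norm,

$$|\Psi^\pm(y,z)-\Psi^\pm(y',z')|\le C\kappa_m\{|y-y'|+|z-z'|_2/m\}.\tag{3.4}$$

**Proof.** On $[0,1/t]$ the function $e^{-su^2/2}$ is monotone and at most $m^{1/20}$. The second mean value theorem and the boundedness of the sine integral give $|\partial_y\Psi|\le Cm^{1/20}$. Direct differentiation gives $|\partial_t\Psi|\le Cm^{1/20}$ and $|\partial_s\Psi|\le m^{1/20}/t$. If $t\le t'$, first move $t$ to $t'$, and then move $s$ and $y$. The constraint on $(s,t)$ holds along this path, which proves (3.3).

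The pairs $(s(z),t(z))$ satisfy the constraint. By (3.2) and the triangle and Cauchy–Schwarz inequalities,

$$|t(z)-t(z')|\le \frac Cm|z-z'|_2,\qquad|s(z)-s(z')|\le\frac{C\sqrt{\log m}}m\,|z-z'|_2\max\{t(z),t(z')\}.$$

Now (3.4) follows from (3.3). ■

**Proposition 5.** On $\Omega_n$, for all $h\in\mathcal G_n$ and all dyadic $\delta\in(\underline h/2,h]$,

$$-C\omega_n(\delta)\le\pm\{E_XU^\pm(h,\delta)-M(h)\}\le C\{\omega_n(\delta)+\lambda(\delta)\}.$$

**Proof.** Fix $x$ in a cell $Q$. Put $\varepsilon_i=Y_i-r(X_i)$, $v_i=v(X_i)$ and $\varepsilon=(\varepsilon_i)_{X_i\in Q}$. Define

$$s=\sum q_iv_i,\qquad t^2=\frac{10}{\log m}\Big(\frac1m+\sum|q_i|v_i\Big),\qquad d_Q=\frac1m\sum_{X_i\in Q}|r-\ell_\delta|(X_i).$$

By (3.2), $t\asymp\lambda(\delta)$. We make three replacements in $E_X\Psi^\pm(r_n-\tilde r,e)$.

First replace $e$ by $\varepsilon$. Let $\Pi$ be the rank two orthogonal projection that defines the fit. With functions evaluated at the design points in $Q$,

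$$e-\varepsilon=(\mathrm{Id}-\Pi)(r-\ell_\delta)-\Pi\varepsilon .$$

Since $r-\ell_\delta$ is bounded, $E_X|e-\varepsilon|_2\le C(\sqrt{md_Q}+1)$. By (3.4), the replacement costs at most

$$C\kappa_m\big(\sqrt{d_Q/m}+1/m\big)\le d_Q+C\kappa_m^2/m .$$

Next replace $(s(\varepsilon),t(\varepsilon))$ by $(s,t)$. Independent centered variables satisfy $E|\sum\xi_i|^{3/2}\le2\sum E|\xi_i|^{3/2}$ (von Bahr and Esseen, 1965). Hence $E_X|s(\varepsilon)-s|$ and $E_X|t(\varepsilon)^2-t^2|$ are at most $Cm^{-4/3}$. By (3.3), the cost is at most $Cm^{1/20-4/3}/t\le C\kappa_mm^{-5/6}$.

Finally, let $\bar r=\sum p_ir(X_i)$, and replace $\Psi(r_n-\tilde r,s,t)$ by $\Psi(r_n-\bar r,0,t)$. For $X_i\in Q$, the conditional characteristic function of $\varepsilon_i$ is $\phi_i(z)=\exp\{-v_iz^2/2+O(|z|^3)\}$ when $|z|\le c_0$. For $0\le u\le1/t$, both $u/m$ and $u^3/m^2$ tend uniformly to zero. Independence and (3.2) give

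$$E_Xe^{\mathrm iu(r_n-\tilde r)}=E_Xe^{\mathrm iu(r_n-\bar r)}\prod_{X_i\in Q}\frac{\phi_i(u(w_i-p_i))}{\phi_i(uw_i)}=E_Xe^{\mathrm iu(r_n-\bar r)}\;e^{su^2/2}\{1+O(u^3/m^2)\}.$$

Multiply by $e^{-su^2/2}$, take real parts and integrate against $u^{-2}du$. The cost is at most $C/(mt)^2\le C(\log m)/m$.

The three costs total at most $d_Q+Cm^{-3/4}$. This is at most $d_Q+t/2$, because $m\ge\frac12\log^2n$. The fit reproduces lines, so $|\bar r-r|(x)\le|r-\ell_\delta|(x)+Cd_Q$. Put $d(x)=d_Q+|r-\ell_\delta|(x)$. By (3.1) and $4/\pi+1/2<2$,

$$-Cd(x)\le\pm\{E_X\Psi^\pm(r_n-\tilde r,e)-E_X|r_n-r|\}\le Cd(x)+4t .$$

Integrate over $I$, noting that $\int_Id\le C\omega_n(\delta)$ by (2.2). ■

**Theorem 1.** (oracle inequality) Under (A.1) and (A.2), for $n\ge n_0(D,K)$ and all $\delta\le h$ in $\mathcal H_n$,

$$E\,IAE(\hat h)\le R_n(h)+C\Big\{\omega(\delta)+\frac1{\sqrt{n\delta\log(n\delta)}}+n^{-4/9}\Big\}.$$

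**Proof.** Replace $h$ by $h^\circ$, and $\delta$ by the largest dyadic number not exceeding $\min(\delta,h^\circ)$. This affects only $C$. So we may take $h\in\mathcal G_n$ and a dyadic $\delta\in(\underline h/2,h]$.

Let $W$ be the largest of all the variables $|U^\pm-E_XU^\pm|$ and $|IAE-M|$ over the grids. On $\Omega_n$, changing $Y_i$ by $y$ changes $r_n$ and $\tilde r$ by at most $C|y|/n$ in $L^1(I)$. It changes the residual vector in at most one cell, and by at most $|y|$ in Euclidean norm. By (3.4), each $U^\pm$ changes by at most $C\kappa_n|y|/n$. Proposition 1, applied given the design, and $EY^2\le D$ yield

$$E(W1_{\Omega_n})\le C\kappa_n(\log n/n)^{1/2}\le Cn^{-4/9}.$$

Work on $\Omega_n$. Put $\Delta=C\{\omega_n(\delta)+\lambda(\delta)\}+W$, with $C$ from Proposition 5, and let $h'\in\mathcal G_n$. Since $\omega_n$ is nondecreasing, every interval $[U^-(h',\delta'),U^+(h',\delta')]$ with $\delta'\le\delta$ meets $J=[M(h')-\Delta,M(h')+\Delta]$.

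If $h'\ge\delta$, the interval with $\delta'=\delta$ is used and lies inside $J$. After that step the current value stays in $J$, so $|\hat M(h')-M(h')|\le\Delta$. If $h'<\delta$, every interval used meets $J$. As we start from $+\infty$, we still have $\hat M(h')\ge M(h')-\Delta$. Therefore

$$IAE(\hat h)\le M(\hat h)+W\le\hat M(\hat h)+2\Delta\le\hat M(h)+2\Delta\le M(h)+3\Delta .$$

Taking expectations completes the proof. ■

Choose $h_n\in\mathcal H_n$ with $R_n(h_n)\le\rho_n+1/n$, and apply Theorem 1 to $h_n$ and $\min(\delta,h_n)$. This gives

$$E\,IAE(\hat h)-\rho_n\le C\{\omega(\delta)+\lambda(\delta)+\lambda(h_n)+n^{-4/9}\},\qquad\delta\in\mathcal H_n.\tag{3.5}$$

By (2.5), $(nh_n)^{-1/2}\le C\rho_n$, and so $\lambda(h_n)=o(\rho_n)$.

**Theorem 2.** (asymptotic optimality) Assume (A.1)–(A.3) and $\omega(t)=O(t^2\log^2(1/t))$. Then

$$\frac{E\,IAE(\hat h)}{\rho_n}\to1,\qquad\text{and}\qquad\frac{IAE(\hat h)}{\inf_{\mathcal H_n}IAE(h)}\to1\ \text{ in probability}.$$

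**Proof.** By Proposition 3, the last two terms of (3.5) are $o(\rho_n)$. Take $\delta=kn^{-1/5}/\log n$ with $k$ fixed. Then $\lambda(\delta)\le Ck^{-1/2}n^{-2/5}$ for large $n$. Consider the two cases of Proposition 3.

If $n^{2/5}\rho_n\to\infty$, take $k=1$. The hypothesis on $\omega$ gives $\omega(\delta)+\lambda(\delta)=O(n^{-2/5})=o(\rho_n)$. If $\omega(t)=O(t^2)$, then $\omega(\delta)=o(n^{-2/5})$ for every $k$, and we let $k\to\infty$ after $n$. In both cases $E\,IAE(\hat h)\le\{1+o(1)\}\rho_n$.

Proposition 2 gives $IAE(\hat h)\ge\inf IAE\ge\{1-o(1)\}\rho_n-V_n$, with $EV_n=o(\rho_n)$. This proves the first limit. It also shows that the nonnegative variable $IAE(\hat h)-\inf IAE$ has mean $o(\rho_n)$, and the second limit follows. ■

**Theorem 3.** (the limit and its minimizer) Assume (A.1)–(A.3). Suppose that, on an open interval containing $I$, $f$ is $C^2$ and $r''$ is a finite measure $r_2(x)dx+\nu$, where $\nu$ is singular and has no atom at $0$ or $1$. Put $\alpha=\frac12K_2(r_2+2r'f'/f)$, $\beta=\|K\|^2v/f$ and

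$$H(c)=\int_IE\big|c^2\alpha(x)+\{\beta(x)/c\}^{1/2}Z\big|\,dx+\tfrac12K_2\,|\nu|(I)\,c^2 .$$

Then $n^{2/5}R_n(cn^{-1/5})\to H(c)$, locally uniformly in $c>0$. The function $H(\sqrt z)$ is strictly convex, and $H$ has a unique minimizer $c^*$. Moreover, $n^{1/5}\hat h\to c^*$ in probability and $n^{2/5}E\,IAE(\hat h)\to H(c^*)$.

**Proof.** Let $n^{1/5}h\to c$. Then $f_h\to f$ uniformly on $I$. Expand the square in

$$nh\sigma_h^2(x)=\int hK_h^2(x-z)\,E\big[\{Y-r(x)\}^2\mid X=z\big]f(z)\,dz-hB_h(x)^2 .$$

Convergence of approximate identities gives $nh\sigma_h^2\to f^2\beta$ in $L^1(I)$.

Following Devroye and Györfi (1985), let $G(u)=\int_{|u|}^\infty(z-|u|)K(z)\,dz$. This function is symmetric and unimodal, with integral $K_2/2$. If $g$ has compact support and $g''$ is a finite measure, then $K_h*g-g=h^2G_h*g''$. Apply this to $\varphi rf$ and $\varphi f$, where $\varphi$ is a smooth cut-off equal to one near $I$. The cut-off changes $B_h$ by $o(h^2)$ on $I$. Hence, in $L^1(I)$,

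$$B_h/(h^2f)=\alpha+y_h+o(1),\qquad y_h=\{G_h*(\varphi f\nu)\}/f .$$

Since $\nu$ is singular, $y_h\to0$ almost everywhere. Also $\|y_h\|_1\to\frac12K_2|\nu|(I)$. The upper bound here follows on replacing $\nu$ by $|\nu|$, and the lower bound from weak lower semicontinuity of total variation.

The function $E|c^2(\alpha+y_h)+(\beta/c)^{1/2}Z|-c^2|y_h|$ is dominated in absolute value by $c^2|\alpha|+(\beta/c)^{1/2}$. Dominated convergence gives $n^{2/5}A_n(h)\to H(c)$, and (2.5) gives the first assertion.

The map $(y,u)\mapsto E|y+uZ|$ is convex and is strictly increasing in $u>0$. Since $z^{-1/4}$ is strictly convex and $\beta>0$, the function $H(\sqrt z)$ is strictly convex. By (2.7) it diverges at $0$ and $\infty$, so $c^*$ exists and is unique.

Local uniform convergence and (2.7) give $n^{2/5}\rho_n\to H(c^*)$. They also give, for each $\epsilon>0$,

$$\liminf_n\ \inf\{n^{2/5}A_n(h):h\in\mathcal H_n,\ |n^{1/5}h-c^*|\ge\epsilon\}>H(c^*).$$

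By Theorem 2 and (2.6), both $n^{2/5}E\,IAE(\hat h)$ and $n^{2/5}EA_n(\hat h)$ tend to $H(c^*)$. Markov's inequality, applied to $A_n(\hat h)-\inf A_n$, now gives $n^{1/5}\hat h\to c^*$ in probability. ■

For the lower bounds we use the *normal model*. In it, $X$ is uniform on $[-1,2]$, $Y-r(X)$ is standard normal and independent of $X$, and $r$ is continuous, vanishes outside $I$ and satisfies $|r|\le2$. Then (A.1) holds with an absolute $D$, and (A.3) says that $r$ is not linear on $I$.

Let $n\to\infty$, possibly along a subsequence. Let $a=a_n$ and $\delta=\delta_n$ be reciprocals of even integers such that, for some $\epsilon>0$,

$$n^{-1+\epsilon}\le a\le n^{-\epsilon},\qquad a\sim5\delta\log n.\tag{3.6}$$

Put $\gamma=(na)^{-1/2}$ and $\chi(u)=\sin^2\pi u$. Divide $[\frac12,1]$ into cells $Q_j$ of length $\delta$. We consider perturbations $g=g_1+g_2$, where

$$g_1(x)=\gamma\mu\,\chi(x/a)1_{[0,1/2]}(x),\qquad g_2(x)=\gamma\sum_j\theta_j\,\chi(x/\delta)1_{Q_j}(x).\tag{3.7}$$

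The first part makes the best bandwidth of order $a$. The second will shift it in a way that the data cannot reveal.

**Proposition 6.** There are $\mu,\eta,C>0$, depending only on $K$, with the following property. Let $r_0$ be a fixed function that vanishes outside $I$, has a Lipschitz derivative on $\mathbb R$, and satisfies $|r_0|\le3/2$. Assume (3.6), and that either $r_0=0$ or $na^5\to0$. Then, for any selectors $\tilde h_n$ and all large $n$, there is a $g$ of the form (3.7) such that $\max|\theta_j|\le n^{o(1)}$,

$$\int_{\mathbb R}|g(x+t)-2g(x)+g(x-t)|\,dx\le C\gamma\min(1,t^2/\delta^2)\quad\text{for all }t>0,\tag{3.8}$$

and, in the normal model with $r=r_0+g$,

$$\rho_n\le C\gamma,\qquad E\,IAE(\tilde h_n)\ge\rho_n+\eta\gamma .$$

**Proof.** *Two priors.* Take a nonzero, nonnegative, even, smooth function supported in $[-\frac12,\frac12]$. Let $\varpi$ be the square of its Fourier transform, normalized to be a density. Then $\varpi$ is even and has all moments. Its characteristic function $\hat\varpi$ is smooth, nonnegative and supported in $[-1,1]$. Hence $\varpi_\pm(\theta)=\varpi(\theta)(1\pm\cos2\theta)$ are even densities, and

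$$\Gamma(u)=\hat\varpi_+(u)-\hat\varpi_-(u)=\hat\varpi(u-2)+\hat\varpi(u+2)$$

is nonnegative and supported in $1\le|u|\le3$.

Draw the $\theta_j$ independently, all from $\varpi_+$ or all from $\varpi_-$. With probability tending to one, $\delta\sum|\theta_j|\le C$ and $\max|\theta_j|\le n^{\epsilon_n}$, for a suitable sequence $\epsilon_n\to0$. On this event $\sup|g|\to0$. Also (3.8) holds, because its left side is at most $\min(4\|g\|_1,t^2\|g''\|_1)$.

*The limiting risks.* Write $h=ca$, $\sigma(c)=\sqrt3\|K\|c^{-1/2}$ and $\hat K(u)=\int K(z)\cos uz\,dz$. Let $d_h(x)=3f_h(x)=\int_{-1}^2K_h(x-z)\,dz$. Uniformly on $I\times\mathcal H_n$ we have $1-d_h\le K_2h^2$ and, on the event above, $nh\sigma_h^2\to\|K\|^2/3$. Thus, uniformly in $h$,

$$A_n(h)=\{1+o(1)\}\int_IE\big|(K_h*r)/d_h-r+\gamma\sigma(c)Z\big|\,dx,\tag{3.9}$$

where the expectation is over $Z$ only.

The $\theta_j$ are independent and centered, so the Fourier transform of $g_2$ has mean square at most $C\gamma^2\delta$ at every frequency. Also $|\hat K(u)|\le\min(1,C/|u|)$. Plancherel's identity gives

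$$E\sup_{h\ge\sqrt{a\delta}}\int(K_h*g_2)^2\le C\gamma^2\sqrt{\delta/a}=o(\gamma^2).$$

The effect on $K_h*g_1$ of the endpoints $0$ and $\frac12$ is $O(\gamma\mu h)$ in $L^1$. Consequently, in $L^1(I)$ and uniformly for $\sqrt{a\delta}\le h\le1/\log n$,

$$\frac{K_h*r}{d_h}-r=b_h+\frac{\gamma\mu}2\{1-\hat K(2\pi c)\}\cos(2\pi x/a)\,1_{[0,1/2]}-g_2+o_P(\gamma),\tag{3.10}$$

where $b_h=(K_h*r_0)/d_h-r_0$.

If $r_0=0$, then $b_h=0$. Otherwise $a^2=o(\gamma)$, so $b_h=O(h^2)$ is $o(\gamma)$ for bounded $c$. To handle large $c$, note that $d_h'(x)=K_h(x+1)-K_h(x-2)$ is monotone on $I$ and bounded by $\frac12$. Hence $b_h'$ has bounded supremum and bounded variation on $I$, uniformly in $h$. Two integrations by parts give, uniformly on $\mathcal H_n$,

$$\int_0^{1/2}b_h(x)\cos(2\pi x/a)\,dx=o(\gamma),\tag{3.11}$$

since the integral is $O(a^2)$.

Let $\xi$ be uniform on $[0,1]$ and let $\theta$ have density $\varpi_\pm$, with $\xi,\theta,Z$ independent. Define $F_\pm(\sigma)=E|\theta\chi(\xi)+\sigma Z|$ and

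$$H_\pm(c)=\tfrac12E\big|\tfrac\mu2\{1-\hat K(2\pi c)\}\cos2\pi\xi+\sigma(c)Z\big|+\tfrac12F_\pm(\sigma(c)).$$

By (3.9), (3.10) and the law of large numbers for the $\theta_j$, we have $A_n(ca)/\gamma\to H_\pm(c)$ in probability. The convergence is locally uniform in $c$, because $E|y+\sigma Z|$ is 1-Lipschitz in $\sigma$.

For $\mu\ge1$ we have $H_\pm(\mu^{-2/5})\le C\mu^{1/5}$, with $C$ free of $\mu$. Fix $\mu$ so large that this bound is below $\mu/16-1$. Choose $c_1<\mu^{-2/5}<c_2$ so that $\sigma(c_1)E|Z|\ge\mu/16$, and $\hat K(2\pi c)\le\frac12$ for $c\ge c_2$. Then

$$A_n(ca)/\gamma\ge\mu/16-o_P(1)\quad\text{uniformly for }ca\in\mathcal H_n,\ c\notin(c_1,c_2).\tag{3.12}$$

For $c\le c_1$, this follows from (3.9) and $E|y+\sigma Z|\ge\sigma E|Z|$. For $c\ge c_2$, use $E|y+\sigma Z|\ge|y|$, integrate (3.10) against $\cos(2\pi x/a)$ over $[0,\frac12]$, and apply (3.11).

*The minimizers differ.* By (3.12), the minima $H^*_\pm$ of the differentiable functions $H_\pm$ over $[c_1,c_2]$ are attained only at interior points. The Fourier formula for $|y|$ gives

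$$F_-(\sigma)-F_+(\sigma)=\frac2\pi\int_0^\infty e^{-\sigma^2u^2/2}\,E\,\Gamma(u\chi(\xi))\,\frac{du}{u^2},$$

which has a strictly negative derivative in $\sigma>0$. So $H_-'-H_+'$ never vanishes, and $H_+$ and $H_-$ have no common minimizer. By compactness, there is $\eta\in(0,\frac15)$ for which the sets

$$S_\pm=\{c\in[c_1,c_2]:H_\pm(c)\le H^*_\pm+5\eta\}$$

are disjoint. Under $\varpi_\pm$, with probability tending to one,

$$\inf A_n\le\mu\gamma,\qquad A_n(h)\ge\inf A_n+4\eta\gamma\quad\text{whenever }h/a\notin S_\pm.\tag{3.13}$$

*The priors are indistinguishable.* By Chernoff's bound, with probability tending to one no cell $Q_j$ contains more than $n\delta$ design points. Condition on such a design. Different cells are independent, and the data outside them have the same law under both priors. The data in $Q_j$ are either free of $\theta_j$, or have a sufficient statistic distributed as $\theta_j+\tau_jZ$, where

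$$\tau_j^{-2}=\gamma^2\sum_{X_i\in Q_j}\chi^2(X_i/\delta)\le\frac\delta a\le\frac1{4\log n}.$$

The difference $k$ of the two marginal densities of this statistic has Fourier transform $\hat k(u)=\Gamma(u)e^{-\tau_j^2u^2/2}$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$\int|k|\le C\Big\{\int(|\hat k|^2+|\hat k'|^2)\Big\}^{1/2}\le C(1+\tau_j^2)e^{-\tau_j^2/2}\le Cn^{-2}\log n .$$

There are at most $n$ cells. So the two marginal laws of the sample are at total variation distance $o(1)$.

As $S_+$ and $S_-$ are disjoint, for one of the signs the event $\tilde h_n/a\notin S_\pm$ has marginal probability at least $\frac12-o(1)$ under $\varpi_\pm$. Hence some vector $(\theta_j)$ satisfies (3.13) and the bounds of the first step, and gives this event probability at least $\frac13$. For that vector, $EA_n(\tilde h_n)\ge\inf A_n+\frac43\eta\gamma$. Since $(\log n/n)^{1/2}=o(\gamma)$, Proposition 2 completes the proof. ■

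**Theorem 4.** (sharpness of the threshold) Assume (A.2). Let $L>0$ be nonincreasing on $(0,\frac12]$, with $t^2L(t)$ nondecreasing and

$$\limsup_{t\to0}L(t)/\log^2(1/t)=\infty .$$

For every sequence of selectors $\tilde h_n$ there is a fixed $r$ in the normal model that satisfies (A.3) and $\omega(t)=O(t^2L(t))$, and for which

$$\limsup_{n\to\infty}E\,IAE(\tilde h_n)/\rho_n\ge1+\eta_0 .$$

Here $\eta_0>0$ depends only on $K$. The derivative $r'$ can be taken Hölder continuous of every order less than one.

**Proof.** Choose reciprocals of even integers $\delta\to0$ along which $\Lambda=L(\delta)/\log^2(1/\delta)\to\infty$. This is possible because $L$ is monotone. Put

$$\Lambda_1=\min\{\sqrt\Lambda,\log(1/\delta)\},\qquad a\sim25\delta\log(1/\delta),\qquad n=\lceil\Lambda_1^{-2}a^{-5}\rceil,$$

with $1/a$ an even integer. Then $\log n\sim5\log(1/\delta)$, so (3.6) holds. Also $na^5\to0$ and $\gamma\sim\Lambda_1a^2$, so Proposition 6 applies.

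The monotonicity assumptions give $\min(1,t^2/\delta^2)\le t^2L(t)/\{\delta^2L(\delta)\}$. For $t\le\frac12$, the bound in (3.8) is therefore at most $C(\Lambda_1/\Lambda)\,t^2L(t)$, and $\Lambda_1/\Lambda\to0$. In addition, $\sup|g^{(j)}|\le\delta^{2-j-o(1)}$ for $j=0,1,2$. Hence $g\to0$ in the Hölder space $C^{1,b}$ for each $b<1$.

For fixed $n$, both $\rho_n$ and $E\,IAE(\tilde h_n)$ are continuous functions of $r$ in the supremum norm. For $\rho_n$ this holds because $r_n$ is an average of the responses. For the selector, the law of the sample is continuous in total variation, the loss at a given sample is 1-Lipschitz in $r$, and the loss has bounded second moment.

Put $\eta_0=\eta/(2C)$, with the constants of Proposition 6, and start from $r^{[0]}=\chi1_I$. Given $r^{[k-1]}$, apply Proposition 6 with $r_0=r^{[k-1]}$. We obtain $n_k>n_{k-1}$ and $r^{[k]}=r^{[k-1]}+g^{[k]}$ for which the risk ratio at $n_k$ is at least $1+2\eta_0$. By continuity, this ratio exceeds $1+\eta_0$ for all $r$ within some distance $\epsilon_k>0$ of $r^{[k]}$. Taking $n_k$ large enough, we can ensure that:

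- the modulus of $g^{[k]}$ is at most $2^{-k}t^2L(t)$;
- the norm of $g^{[k]}$ in $C^{1,k/(k+1)}$ is at most $2^{-k}$;
- $\sup|g^{[k]}|\le2^{-k-1}\min(1,\epsilon_1,\dots,\epsilon_{k-1})$.

Then $|r^{[k]}|\le3/2$, so the induction continues. The limit $r$ has the stated smoothness and lies within $\epsilon_k$ of $r^{[k]}$ for every $k$. It is not linear on $I$, since $r(0)=r(1)=0$ and $r(\frac12)\ge\frac12$. ■

**Theorem 5.** (minimax excess risk) Assume (A.2) and let $0<s\le2$. Let $\mathcal R_s$ consist of those $r$ in the normal model for which $\int_{\mathbb R}|r(x+t)-2r(x)+r(x-t)|\,dx\le t^s$ for all $t>0$. Then, as $n\to\infty$,

$$\inf_{\tilde h}\ \sup_{r\in\mathcal R_s}\{E\,IAE(\tilde h)-\rho_n\}\asymp(n\log n)^{-s/(2s+1)}.$$

The selector $\hat h$ attains this order for every such $s$.

**Proof.** Constants may now depend on $s$. On $\mathcal R_s$ we have $\|B_h\|_1\le Ch^s$, so (2.5) gives $(nh_n)^{-1/2}\le C\rho_n\le Cn^{-s/(2s+1)}$. Hence $\lambda(h_n)\le Cn^{-s/(2s+1)}\log^{-1/2}n$. The upper bound follows from (3.5) with $\delta=(n\log n)^{-1/(2s+1)}$.

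For the lower bound, apply Proposition 6 with $r_0=0$, $\delta\sim k(n\log n)^{-1/(2s+1)}$ and $a\sim5\delta\log n$. Then $\gamma\sim(5k)^{-1/2}(n\log n)^{-s/(2s+1)}$. The right side of (3.8) is at most $C\gamma(t/\delta)^s\le Ck^{-s-1/2}t^s$. Thus $g\in\mathcal R_s$ when $k$ is a large constant, and the excess risk at $g$ is at least $\eta\gamma$. ■

**Remark 1.** Jhun (1988) bounds the joint density by $C(1+x^2+y^2)^{-5/2}$ and takes $f$ bounded below on the interval. These conditions imply (A.1); the lower bound on $v$ holds because the conditional density is bounded. Monotonicity of $K$ is an additional assumption here, although the proof that $H(\sqrt z)$ is strictly convex does not use it. The condition $T\ne0$ is also needed in Jhun's theorem, since otherwise $H$ is decreasing. Our $\alpha$ and $\beta$ are the usual bias and variance coefficients, and differ from the expressions printed there.

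**Remark 2.** In Theorem 3 the derivative of $H(\sqrt z)$ is strictly increasing, so $c^*$ can still be found by bisection when $r$ has kinks. Theorem 2 also covers functions for which no finite limit $H$ exists. An example on $I$ is $r(x)=\sum_k4^{-k}\cos(2^k\pi x)$. Here $\omega(t)=O(t^2\log(1/t))$, but $r'$ is a nowhere differentiable Weierstrass function. The proof of Proposition 3 then shows that $n^{2/5}\rho_n\to\infty$.

**Remark 3.** The results are asymptotic. The constants $10$ and $2$ in the rule were chosen to simplify the proofs, and no claim is made about its performance in small samples.
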